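\documentclass[11pt, a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Survival and exit of the gradient firm in two heterogeneous triopoly games with the isoelastic demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two triopoly games in which a gradient firm competes with a naive firm and with either an adaptive firm or a firm using the local monopolistic approximation (LMA). We ask how efficient the gradient firm must be to stay in the market. Let $\theta$ be its marginal cost divided by the sum of its rivals' marginal costs. Equilibrium analysis gives the condition $\theta<1$. We prove that in both games this condition is neither necessary nor sufficient, on open sets of parameters and initial states. When both rivals are naive, we determine exactly how far it can fail. Exit is impossible if $\theta\leq 20/29$. For every $\theta>20/29$, however large, there are costs with this ratio at which the firm survives on an attracting cycle for some adjustment speeds, and exits from an open set of initial states for others. When one rival uses the LMA, exit is impossible on the strictly larger range $\theta\leq 1/\sqrt2$.\\

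\par\textbf{Keywords:} triopoly games; heterogeneous firms; survival; exit; transcritical bifurcation
\end{abstract}

\section{Introduction}

The Cournot model predicts which firms produce as well as how much. A firm is active in equilibrium exactly when its marginal cost is below the price that would prevail without it. Puu \cite{Puu} showed that, with the isoelastic demand, two naive firms may fluctuate forever instead of reaching their equilibrium. A third firm then faces a moving price, and it is no longer clear what cost it can afford.

Two triopolies are well suited to this question. In the game of Tramontana and Elsadany \cite{TE}, the firms use the adaptive, the naive and the gradient mechanism. In the game of Naimzada and Tramontana \cite{NT}, the local monopolistic approximation (LMA) \cite{Tuinstra} takes the place of the adaptive mechanism. Pireddu \cite{Pireddu} gave a topological proof of chaos for the latter game. Li \cite{Li} derived exact stability and bifurcation conditions for both, and compared the LMA with the naive mechanism for identical costs. His analysis concerns the interior equilibrium, and the equilibrium without the gradient firm is set aside because it is unstable whenever the interior one is positive. However, the whole plane without the gradient firm is invariant, and it can carry other attractors.

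We ask for which values of
\[
\theta=\frac{c_3}{c_1+c_2}
\]
the gradient firm can survive, and for which it can be driven out. Here $c_3$ is its marginal cost, and $c_1,c_2$ are those of its rivals. The equilibrium threshold is $\theta=1$.

We know of no earlier answer for these games. The closest work is that of C\'anovas \cite{Canovas} on the disappearance of firms in Puu's oligopoly, and of Liu and others \cite{Liu} on oscillations under linear demand. In both, all firms play best responses truncated at zero. Transverse stability of boundary attractors was used in \cite{BLR} to study which behavioral rules survive in an evolutionary oligopoly. The ideas that fluctuations can sustain an otherwise excluded competitor, and that invasion is decided by a mean logarithmic growth rate, come from ecology \cite{AM,MNG}.

Our main result is a sharp answer when both rivals are naive. On trajectories with positive outputs, exit is impossible for $\theta\leq20/29$ (Theorem \ref{thm:floor}). For every $\theta>20/29$, suitable costs and speeds give exit from an open set of initial states, and the same costs with other speeds give survival on an attracting cycle (Theorem \ref{thm:main}). So a firm whose cost is an arbitrarily large multiple of the Cournot price can stay in the market, and it does so at a profit.

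The other results concern both games. A firm with $\theta<1$ never exits if its speed is at most $1/c_3$ (Theorem \ref{thm:slow}). With an LMA rival, exit is impossible for $\theta\leq1/\sqrt2$ (Theorem \ref{thm:floor}). Every $\theta>1$ is compatible with survival on some cycle, not necessarily attracting (Theorem \ref{thm:four}). Near $\theta=1$, the equilibrium threshold fails in both directions on open sets of parameters and initial states (Theorem \ref{thm:ns}).

Section \ref{sec:models} describes the games, and Section \ref{sec:pers} gives the conditions that rule out exit. Sections \ref{sec:tc} and \ref{sec:ns} construct survival and exit by means of two bifurcations. Section \ref{sec:con} states what remains open.

\section{Models}\label{sec:models}

Let $x,y,z$ be the outputs of firms 1, 2, 3, with marginal costs $c_1,c_2,c_3>0$. We write $Q=x+y+z$ for the total supply, $p=1/Q$ for the price, and $\sigma=z/Q$ for the market share of firm 3. The best response of firm $i$ to a rival supply $v$ is $R_i(v)=\sqrt{v/c_i}-v$. In both games firm 2 is naive, and firm 3 follows its marginal profit at a speed $k>0$:
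\[
y_{t+1}=R_2(x_t+z_t),\qquad z_{t+1}=z_t(1+k\phi_t),\qquad \phi=\frac{x+y}{Q^2}-c_3=(1-\sigma)p-c_3 .
\]
With the names used in \cite{Li}, the two rules for firm 1 are
\begin{align*}
T_{ANB}:\quad x_{t+1}&=(1-l)x_t+lR_1(y_t+z_t),\qquad 0<l\leq1,\\
T_{LNB}:\quad x_{t+1}&=\tfrac12\left(x_t+Q_t-c_1Q_t^2\right).
\end{align*}
For $l=1$, firm 1 is naive. Multiplying the outputs and $k$ by a constant, and dividing the costs by it, preserves the dynamics and $\theta$. We may therefore normalize one cost, or $c_1+c_2$.

With $C=c_1+c_2+c_3$, the equilibria are
\[
E_1=\frac{(c_2,\,c_1,\,0)}{(c_1+c_2)^2},\qquad E_2=\frac{2\,(C-2c_1,\,C-2c_2,\,C-2c_3)}{C^2}.
\]
The price at $E_1$ is $c_1+c_2$, and the share of firm 3 at $E_2$ is $(1-\theta)/(1+\theta)$.

\begin{definition}
A trajectory is \emph{feasible} if $x_t,y_t,z_t>0$ for all $t\geq0$. On a feasible trajectory, firm 3 \emph{exits} if $\sigma_t\to0$, and \emph{survives} if $\liminf\sigma_t>0$.
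\end{definition}

Feasible trajectories are bounded, since the rule of firm 2 gives
\begin{equation}\label{eq:bound}
x_t+z_t<1/c_2,\qquad y_{t+1}\leq 1/(4c_2).
\end{equation}
The profit $\Pi=\sigma-c_3z$ of firm 3 satisfies $z_{t+1}-z_t=k(\Pi_t-\sigma_t^2)$. Hence a surviving firm earns a positive average profit in the long run, whatever its cost.

\section{Persistence}\label{sec:pers}

Consider a feasible trajectory, and let a bar denote the average over the first $T$ periods. Averaging the rule of firm 2 and using the concavity of the square root gives $c_2\bar Q^2\leq\bar x+\bar z+o(1)$ as $T\to\infty$. In the same way, $c_1\bar Q^2\leq \bar y+\bar z+o(1)$ for the adaptive firm. For the LMA firm this inequality follows from $2(x_{t+1}-x_t)=y_t+z_t-c_1Q_t^2$ and the convexity of the square. So in both games
\begin{equation}\label{eq:mean}
(c_1+c_2)\bar Q^2\leq \bar Q+\bar z+o(1).
\end{equation}

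Let $\theta<1$ and $kc_3\leq1$. Suppose that $\sigma_t\leq\hat\sigma<(1-\theta)/(1+\theta)$ from some period on, which we take as $t=0$. By \eqref{eq:mean}, $\limsup\bar Q\leq \hat Q=(1+\hat\sigma)/(c_1+c_2)$. The function
\[
\psi(Q)=\log\big(1-kc_3+k(1-\hat\sigma)/Q\big)
\]
is decreasing and convex, and $\psi(\hat Q)>0$. Jensen's inequality gives $T^{-1}\log(z_T/z_0)\geq\psi(\bar Q)$. Thus $z_T\to\infty$, contrary to \eqref{eq:bound}. This proves the following theorem.

\begin{theorem}\label{thm:slow}
In either game, let $\theta<1$ and $kc_3\leq1$. Then every feasible trajectory satisfies $\limsup\sigma_t\geq(1-\theta)/(1+\theta)$.
\end{theorem}

The bound is attained at $E_2$ whenever $E_2$ is positive. We now allow any speed and suppose that firm 3 exits, so that $z_t\to0$. Normalize $\max(c_1,c_2)=1$ and write $\min(c_1,c_2)=\rho^{-2}$ with $\rho\geq1$. We first bound $Q_\infty=\limsup Q_t$.

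For $T_{ANB}$ with $l=1$, we may assume $c_2=1$ by symmetry. By \eqref{eq:bound}, $x_t<1$ and $y_t\leq1/4$ for $t\geq1$. As $R_1$ increases on $[0,1/4]$, we have $\limsup x_t\leq R_1(1/4)=\rho/2-1/4$. Therefore
\begin{equation}\label{eq:Qnaive}
(c_1+c_2)Q_\infty\leq\tfrac12(1+\rho^{-2})\min\{\rho,\,5/2\}\leq 29/20 .
\end{equation}

For $T_{LNB}$ there are two cases. If $c_1=1$, then $x_{t+1}\leq x_t/2+1/8$. So $\limsup x_t\leq1/4$, and $Q_\infty\leq\rho/2$ as above. Also $x_{t+1}>0$ means $Q_t^2-Q_t<x_t$, so $Q_\infty\leq(1+\sqrt2)/2$.

If $c_2=1$, then $x_{t+1}\leq x_t/2+\rho^2/8$, so $X=\limsup x_t$ satisfies $X+1/4\leq\rho^2/2$. Since $Q-Q^2/\rho^2$ increases on $[0,\rho^2/2]$, the rule of firm 1 gives
\[
2X\leq X+(X+1/4)-(X+1/4)^2/\rho^2 .
\]
Hence $Q_\infty\leq X+1/4\leq\rho/2$. Moreover $x_{t+1}+y_{t+1}\leq\sqrt{x_t+z_t}+y_t/2$, so $Q_\infty\leq9/8$. In both cases,
\begin{equation}\label{eq:Qlma}
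(c_1+c_2)Q_\infty\leq\tfrac12(1+\rho^{-2})\min\{\rho,\,1+\sqrt2\}\leq\sqrt2 .
\end{equation}

Now let $\theta\leq20/29$ in the first game, or $\theta\leq1/\sqrt2$ in the second. Then $c_3Q_\infty\leq1$ by \eqref{eq:Qnaive} or \eqref{eq:Qlma}, so $\liminf\phi_t\geq0$. Choose $q$ with $1/(c_1+c_2)<q<1/c_3$. By \eqref{eq:mean}, $\limsup\bar Q<q$, so the periods with $Q_t\leq q$ have positive lower density. In these periods $\phi_t$ eventually exceeds a positive constant. It follows that $\liminf T^{-1}\log z_T>0$, a contradiction.

\begin{theorem}\label{thm:floor}
Whatever its speed, firm 3 exits on no feasible trajectory of
\begin{enumerate}
\item the $T_{ANB}$ model with $l=1$, if $\theta\leq20/29$;
\item the $T_{LNB}$ model, if $\theta\leq1/\sqrt2$.
\end{enumerate}
\end{theorem}

\section{Transcritical Bifurcation}\label{sec:tc}

A \emph{duopoly cycle} is an $N$-periodic trajectory with $x_t,y_t>0$ and $z_t=0$. It does not depend on $c_3$ or $k$. Its \emph{planar multipliers} are its multipliers within the plane $z=0$. Assume that its prices satisfy
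\begin{equation}\label{eq:between}
\min_t p_t<c_3<\frac1N\sum_{t=0}^{N-1}p_t .
\end{equation}
The growth factors $g_t=1+k(p_t-c_3)$ of firm 3 are positive for $0\leq k<k_1=1/(c_3-\min p_t)$. The function $\sum\log g_t$ is strictly concave in $k$, vanishes at $0$ with positive slope, and tends to $-\infty$ at $k_1$. So it has a unique zero $k_0\in(0,k_1)$, where its slope is negative.

Suppose that $1$ is not a planar multiplier. At $k=k_0$, the linearization along the cycle then has a unique $N$-periodic solution $(\dot x_t,\dot y_t,\zeta_t)$ with $\zeta_0=1$. Here $\zeta_{t+1}=g_t\zeta_t$. Put
\begin{equation}\label{eq:Gamma}
\Gamma=-\sum_{t=0}^{N-1}\frac{k_0p_t^2}{g_t}\,(\dot x_t+\dot y_t+2\zeta_t).
\end{equation}
The standard transcritical bifurcation takes the following form.

\begin{proposition}\label{prop:tc}
Under these assumptions, feasible $N$-periodic trajectories exist for some speeds near $k_0$. If the planar multipliers lie in the open unit disk, then also:
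\begin{enumerate}
\item for $k_0<k<k_1$, firm 3 exits from a nonempty open set of initial states;
\item if $\Gamma<0$, then for all $k<k_0$ close to $k_0$ there is a feasible cycle with all multipliers in the open unit disk.
\end{enumerate}
\end{proposition}

\begin{proof}
Near a point of the cycle, write the $N$-th iterate as $(u,z)\mapsto(F(u,z,k),\,zH(u,z,k))$, where $u=(x,y)$ and $H=\prod(1+k\phi_t)$. On the cycle and at $k_0$ we have $H=1$, $H_k<0$ and $F_k=0$, and $I-F_u$ is invertible. So the equations $F=u$, $H=1$ determine smooth functions $u(z),k(z)$. Small $z>0$ gives feasible cycles.

The vector $(u'(0),1)$ is the initial value of the periodic solution above, and the gradient of $\phi$ on $z=0$ is $-p^2(1,1,2)$. Hence $H_uu'(0)+H_z=\Gamma$ and $k'(0)=-\Gamma/H_k$. Along the branch, the last row of the Jacobian matrix is $(zH_u,\,1+zH_z)$. At $z=0$ the simple eigenvalue $1$ has left eigenvector $(0,0,1)$ and right eigenvector $(u'(0),1)$. It therefore continues as $1+\Gamma z+O(z^2)$, which proves 2.

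For $k_0<k<k_1$, all $g_t$ are positive and $\prod g_t<1$. The duopoly cycle then attracts nearby points, and those with $z>0$ remain feasible. This proves 1.
\end{proof}

We first apply this to a short cycle with a high mean price. Let $c_1=1$, and let $c_2=c$ be small. Put $x_t=cu_t^2$, so that $y_{t+1}=u_t-cu_t^2$ if $u_t>0$. Write $y_{t+1}=v_t^2$ in the first game. On $z=0$, the rules of firm 1 become
\begin{align*}
T_{ANB}:&\quad l(v_t-v_t^2)=c\big(u_{t+2}^2-(1-l)u_{t+1}^2\big),&& v_t^2=u_t-cu_t^2,\\
T_{LNB}:&\quad Q_{t+1}-Q_{t+1}^2=c\big(2u_{t+2}^2-u_{t+1}^2\big),&& Q_{t+1}=u_t+c(u_{t+1}^2-u_t^2).
\end{align*}
Take $t$ modulo $4$. At $c=0$, each system has a solution with $(u_0,u_1,u_2,u_3)=(0,0,1,1)$, and $v_t=u_t$ in the first, at which its Jacobian matrix is nonsingular. These solutions continue to small $c>0$, and we check their signs.

In the first game, $v_0=c/l+O(c^2)$ and $v_1=c+O(c^2)$. In the second, up to $O(c^2)$, we have $u_0=2c$, $Q_2=c$ and $u_2=u_3=1+c$. Then $y_2=Q_2^2+2(x_3-x_2)=c^2+O(c^3)$, so $u_1>0$. Thus both solutions are duopoly cycles. Nonsingularity means that the planar linearization has no nonzero $4$-periodic solution, so $1$ is not a planar multiplier. As $c\to0$, two prices tend to $1$ and two to infinity. So \eqref{eq:between} holds for any fixed $\theta>1$ once $c$ is small, and Proposition \ref{prop:tc} applies.

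\begin{theorem}\label{thm:four}
Consider $T_{LNB}$, or $T_{ANB}$ with any $l\in(0,1]$. For every $\theta>1$ there are costs with this ratio and a speed for which a feasible cycle of period four exists.
\end{theorem}

This says nothing about stability. In the rest of the section we construct attracting cycles for $l=1$. Fix $\theta>20/29$ and take
\[
c_1=\rho^{-2},\qquad c_2=1,\qquad c_3=\theta(1+\rho^{-2}),\qquad 12/5\leq\rho\leq5/2 .
\]
The value $\rho=5/2$ is Puu's limiting cost ratio $25/4$ \cite{Puu}. Let $\gamma_t=1$ for even $t$ and $\gamma_t=\rho$ for odd $t$, and consider alternating best responses
\begin{equation}\label{eq:chain}
a_{t+1}=\gamma_t\sqrt{a_t}-a_t,\qquad d_t=\frac{\partial a_{t+1}}{\partial a_t}=\frac{a_{t+1}-a_t}{2a_t}.
\end{equation}
As in \cite{BMG}, a positive solution of even period $N$ gives a duopoly cycle. Namely, $(x_t,y_t)$ is $(a_t,a_{t+1})$ for even $t$ and $(a_{t+1},a_t)$ for odd $t$. Its prices are $p_t=1/(a_t+a_{t+1})=1/(\gamma_t\sqrt{a_t})$, and both planar multipliers equal $\prod d_t$. If $a_0=1/4$, then $d_0=0$ and both vanish.

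Our cycles consist of blocks in which $a_0\approx a_1\approx1/4$ and $a_2\approx1$, after which $a_3$ is almost zero and the outputs recover to $a_n\approx1/4$. The length $n$ is even and tends to infinity. The constants in $O(\cdot)$ and $\asymp$ depend only on $\theta$.

\paragraph{The recovery.}
For $|w|\leq1/20$, put $b_n=1/4+w$ and solve \eqref{eq:chain} backwards by
\[
\sqrt{b_j}=\frac{2b_{j+1}}{\gamma_j+\sqrt{\gamma_j^2-4b_{j+1}}},\qquad j=n-1,\ldots,3 .
\]
Let $\eta_j=b_j/b_{j+1}$. Then $b_{n-1}<0.018$, $\eta_{n-1}<0.059$, and $b_{j+1}^2/7\leq b_j\leq1.1\,b_{j+1}^2$. Consequently,
\begin{equation}\label{eq:eta}
\log(1/b_j)\asymp2^{n-j},\qquad\sum_{j=3}^{n-1}\eta_j<0.08 .
\end{equation}
Along this solution,
\begin{equation}\label{eq:D}
d_j=\frac{1-\eta_j}{2\eta_j},\qquad p_j=\frac{1+\eta_j}{\gamma_j^2\eta_j},\qquad
D_j:=\prod_{r=3}^{j-1}d_r=2^{3-j}\,\frac{b_j}{b_3}\prod_{r=3}^{j-1}(1-\eta_r).
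\end{equation}
As $b_j'(w)=D_j/D_n$, we have $b_j'/b_j\asymp2^{n-j}$. Put
\[
\varepsilon=b_3(0),\qquad\delta=b_3'(0)\asymp2^n\varepsilon=\varepsilon^{1+o(1)} .
\]
If $w=O(\delta)$, each of $b_j,d_j,p_j$ differs from its value at $w=0$ by a factor $1+O(2^n\delta)$. Products of at most $n$ of them change by a factor $1+o(1)$. In particular, $b_3'(w)=1/D_n=\delta(1+o(1))$.

\paragraph{The cycles.}
Three steps of \eqref{eq:chain} take $1/4+w$ to $e(w)=R_2\circ R_1\circ R_2(1/4+w)$. We have $e'(0)=0$ and $e(0)=R_2(\rho/2-1/4)\asymp5/2-\rho$. The number
\[
\alpha=e''(0)/2=-(\rho-1)R_2'(\rho/2-1/4)
\]
is positive and bounded away from zero. A block starting at $1/4+w$ ends at $1/4+\Phi(w)$, where $\Phi=b_3^{-1}\circ e$. We rescale in the usual way for periodic windows \cite{YGOT}:
\[
W=\alpha w/\delta,\qquad\mu=\alpha\,(e(0)-\varepsilon)/\delta^2 .
\]
By the estimate of $b_3'$, for $|W|,|\mu|\leq2$ the map $\Phi$ is defined and becomes $W\mapsto W^2+\mu+o(1)$, with derivative $2W+o(1)$, uniformly.

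The parameter $\mu$ is continuous in $\rho$. For large $n$ it is positive at $\rho=12/5$ and less than $-2$ at $\rho=5/2$. We obtain two cycles $w_0=0,\ldots,w_{\nu-1}$ of $\Phi$, at two values of $\rho$. Their slopes $m_i=\Phi'(w_i)$ are bounded, and $m_0=0$.
\begin{itemize}
\item For $\nu=1$, choose $\rho$ with $\mu=0$.
\item For $\nu=3$, take an interval of $\rho$ on which $\mu$ goes from $-1.7$ to $-1.8$ and stays between these values. The third iterate of $0$ is $(\mu^2+\mu)^2+\mu+o(1)$, which changes sign on this interval. At a zero, $m_1=2\mu+o(1)\leq-3$ and $m_2=2(\mu^2+\mu)+o(1)\geq2$.
\end{itemize}
In both cases $e(0)\leq\varepsilon$, so $\rho=5/2-O(\varepsilon)$. We get a duopoly cycle of period $N=\nu n$ with zero planar multipliers. Define $s_0=1$, $s_i=1+m_is_{i-1}$, and $S=s_0+\cdots+s_{\nu-1}$. For $\nu=3$ we have $s_1\leq-2$ and $s_2\leq-3$. Thus
\begin{equation}\label{eq:S}
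S=1\quad\text{if }\nu=1,\qquad S\leq-4\quad\text{if }\nu=3 .
\end{equation}
These opposite signs will allow us to choose the cycle with $\Gamma<0$.

\paragraph{The growth factors.}
From now on, subscripts count periods within a block. In each block,
\[
p_0=2+O(\delta),\qquad p_1=2/\rho+O(\delta^2),\qquad p_2=1+O(\delta),\qquad p_j>3\quad(3\leq j<n),
\]
and $p_3\asymp\varepsilon^{-1/2}$. The least price tends to $4/5$, the mean price tends to infinity, and $c_3\to29\theta/25>4/5$. So \eqref{eq:between} holds for large $n$, and
\[
k_1=K+O(\varepsilon),\qquad K=\frac{25}{29\theta-20}.
\]
For fixed $k\in(0,K)$, all $g_t$ are eventually bounded below by a positive constant, while $\log g_3\asymp2^n$. Then $\sum\log g_t>0$, that is, $k<k_0$. Hence $k_0\to K$.

Set $k=k_0$. Then $g_j=k(p_j-\hat p)$ with $\hat p=c_3-1/k\to4/5$. In particular, $g_0\to G=6K/5$, $g_2\to K/5$, and $g_j\asymp p_j$ for $j\neq1$. By \eqref{eq:D}, the product of the $g_j$ with $j\neq1$ equals $P(1+o(1))$ in every block, where
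\begin{equation}\label{eq:P}
P=\frac{GK}{5}\cdot\frac{M}{10\,\varepsilon}\Big(\frac k\rho\Big)^{n-3},\qquad
M=\prod_{j=3}^{n-1}(1+\eta_j)\Big(1-\frac{\hat p}{p_j}\Big)\bigg|_{w=0}.
\end{equation}
By \eqref{eq:eta}, $M\asymp1$, $M<1.1$ and $P=\varepsilon^{-1+o(1)}$.

Since $\prod g_t=1$, the factors $g_1$ of the $\nu$ blocks have geometric mean $(1+o(1))/P$. They differ from one another by $O(\delta^2)=o(1/P)$. Therefore, in every block,
\begin{equation}\label{eq:zeta}
g_1=\frac{1+o(1)}{P},\qquad\zeta_0\to1,\qquad\zeta_1\to G,\qquad\zeta_2,\zeta_3=\varepsilon^{1+o(1)} .
\end{equation}

\paragraph{The sign of $\Gamma$.}
In period $t$, the two rivals produce $a_t$ and $a_{t+1}$. Add $\zeta_t$ to the variations of these two outputs, and call the results $A_t$ and $B_{t+1}$, respectively. The linearization reads
\begin{equation}\label{eq:AB}
A_{t+1}=d_tA_t+\zeta_{t+1},\qquad B_{t+1}=d_tB_t+\zeta_t,\qquad \dot x_t+\dot y_t+2\zeta_t=A_t+B_{t+1}.
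\end{equation}
For $3\leq j<n$ we have $d_j>1$ and $g_j/d_j=O(1)$. So $\sum_{j=3}^n\zeta_j/D_j\leq\zeta_3\exp(O(n))\to0$, and \eqref{eq:AB} gives
\begin{equation}\label{eq:recover}
A_j=D_j(A_3+o(1)),\qquad B_j=D_j(B_3+o(1)),\qquad\text{uniformly for }3\leq j\leq n .
\end{equation}
At the start of block $i$ we have $d_1\to3/2$, $d_2\to-1/2$ and $d_0d_1d_2=e'(w_i)=m_i\delta(1+o(1))$. Let $A_3^-,B_3^-$ refer to the preceding block. By \eqref{eq:zeta}--\eqref{eq:recover},
\[
A_3=m_iA_3^--\tfrac34G+o(1),\qquad B_3=m_iB_3^--\tfrac34-\tfrac12G+o(1).
\]
Here we begin with block $0$, where $d_0=0$ exactly, so these quantities are bounded by induction on $i$. It follows that, in block $i$,
\[
A_3=-\tfrac34G\,s_i+o(1),\qquad B_3=-\big(\tfrac34+\tfrac12G\big)s_i+o(1).
\]

We now add the terms $(kp_j^2/g_j)(A_j+B_{j+1})$ of block $i$.
\begin{itemize}
\item The terms with $j=0,2$ are $O(1/\delta)=o(1/\varepsilon)$.
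\item By \eqref{eq:zeta} and \eqref{eq:AB}, $A_1=-\frac43A_3+o(1)$ and $B_2=-2B_3+o(1)$. So the term with $j=1$ is $V(s_i+o(1))$, where
\[
V=\tfrac{16}{25}K\big(2G+\tfrac32\big)P .
\]
\item For $j\geq3$, \eqref{eq:D} and \eqref{eq:recover} show that $\varepsilon$ times the $j$-th term is $O(2^{-j})$. For fixed $j$ we have $kp_j/g_j\to1$, $d_j\to\infty$ and $\varepsilon p_jD_{j+1}\to2^{2-j}$. By dominated convergence, these terms add up to $(B_3+o(1))/\varepsilon$.
\end{itemize}
Summing over the blocks in \eqref{eq:Gamma}, we obtain
\begin{equation}\label{eq:final}
\varepsilon\Gamma=S\big(\tfrac34+\tfrac12G-\varepsilon V\big)+o(1+\varepsilon V).
\end{equation}

There are three cases. If $K>5/2$, then $\varepsilon V\to\infty$ by \eqref{eq:P}, and we take $\nu=1$. If $K<5/2$, then $\varepsilon V\to0$, and we take $\nu=3$. If $K=5/2$, then $G=3$ and $k/\rho<k_1/\rho=1+O(\varepsilon)$, so
\[
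\varepsilon V=1.8\,M\,(k/\rho)^{n-3}\leq1.98+o(1),\qquad \tfrac34+\tfrac12G=2.25,
\]
and we again take $\nu=3$. In each case \eqref{eq:S} and \eqref{eq:final} give $\Gamma<0$ for large $n$. Proposition \ref{prop:tc} now yields the main theorem.

\begin{theorem}\label{thm:main}
Consider the $T_{ANB}$ model with $l=1$. For every $\theta>20/29$ there are costs with this ratio, and speeds $0<k_-<k_0<k_1$, such that:
\begin{enumerate}
\item for $k_-<k<k_0$, firm 3 survives on an attracting feasible cycle;
\item for $k_0<k<k_1$, firm 3 exits from a nonempty open set of initial states.
\end{enumerate}
\end{theorem}

The cycles in both parts are hyperbolic, so each outcome persists under small changes of all parameters, including $l$. The parameter ranges produced by the construction are very narrow, however.

For large $\theta$, firm 3 lives on the high prices that follow each collapse of its rivals' outputs. At the other end, for $21/29<\theta<25/29$ and large $n$, it can be driven out although $E_2$ is positive and its cost is lower than that of firm 2. Finally, for $20/29<\theta\leq1/\sqrt2$, two naive rivals can drive it out, whereas a naive and an LMA rival never can. This is a global counterpart of the local stabilizing effect of the LMA found in \cite{Li} for identical costs.

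\section{Neimark-Sacker Bifurcation}\label{sec:ns}

For $T_{LNB}$, and for $T_{ANB}$ with $0<l<1$, we use the Neimark-Sacker bifurcation of $E_1$ within the plane $z=0$. For such bifurcations in duopolies with best response players, see \cite{CN}. Normalize $c_1+c_2=1$, and let $1+\mu_1$ be the determinant of the planar Jacobian matrix at $E_1$. The Appendix gives a value of $c_2$ at which $\mu_1$ has a simple zero. There the planar eigenvalues $\lambda,\bar\lambda$ satisfy $0<\lambda+\bar\lambda<1$, so $\lambda^j\neq1$ for $1\leq j\leq4$. The third eigenvalue is $1+\mu_2$, where $\mu_2=k(1-\theta)$. For fixed $k$, we regard $\mu_1,\mu_2$ as independent small parameters.

Diagonalize the linear part using a complex coordinate $w$ and the coordinate $z$, and give them weights one and two. The usual removal of nonresonant terms \cite{Kuznetsov} leaves $w|w|^2$ and $wz$ as the only nonlinear terms of weight at most three in the equation for $w$. Next, replace $z$ by its product $Z$ with a positive function of $w$, equal to $1$ at $w=0$. A suitable choice removes $w,\bar w,w^2,\bar w^2$ from $\log(Z_{t+1}/Z_t)$. For $|w|\asymp\tau$ and $Z,\mu_1,\mu_2=O(\tau^2)$, the quantities $I=|w|^2$ and $Z$ then satisfy
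\begin{equation}\label{eq:nf}
\begin{split}
I_{t+1}&=I_t\big(1+\mu_1+a_{11}I_t+a_{12}Z_t+O(\tau^3)\big),\\
Z_{t+1}&=Z_t\big(1+\mu_2+a_{21}I_t+a_{22}Z_t+O(\tau^3)\big).
\end{split}
\end{equation}
The coefficients are evaluated at $\mu_1=\mu_2=0$. Their signs are computed in the Appendix.

\begin{proposition}\label{prop:signs}
In both games, $a_{11}<0$ and $a_{22}<0$. For large $k$, $a_{21}<0$. For small $k>0$, $a_{21}>0$ and $\Delta=a_{11}a_{22}-a_{12}a_{21}>0$.
\end{proposition}

Put $(I,Z)=\tau^2(U_1,U_2)$, $\mu_1=\tau^2$ and $\mu_2=\chi\tau^2$. Uniformly on compact subsets of $\{U_1>0,\,U_2\geq0\}$, system \eqref{eq:nf} is $U\mapsto U+\tau^2(L(U)+O(\tau))$, with the Lotka-Volterra field
\[
L(U)=\big(U_1(1+a_{11}U_1+a_{12}U_2),\ U_2(\chi+a_{21}U_1+a_{22}U_2)\big).
\]
Around a hyperbolic sink of $L$, take a small closed sublevel set of a quadratic Lyapunov function, intersected with $U_2\geq0$. For small $\tau$, it is mapped into its interior relative to $U_2\geq0$, whatever the argument of $w$.

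For small $k$ and $\chi=0$, the field has the positive zero $(-a_{22},a_{21})/\Delta$. Its linearization has negative trace and positive determinant. This sink persists for small $\chi<0$, which means $\theta>1$. We obtain a solid torus in the open positive octant that is mapped into its interior.

For large $k$ and small $\chi>0$, which means $\theta<1$, the point $(-1/a_{11},0)$ is a sink with eigenvalues $-1$ and $\chi-a_{21}/a_{11}$. On the corresponding trapping set, $Z_{t+1}/Z_t$ lies in a compact subinterval of $(0,1)$. So its trajectories with $z>0$ are feasible, and firm 3 exits.

Both trapping properties persist under small changes of the parameters. Together with Theorem \ref{thm:main} for $l=1$, this proves the following theorem.

\begin{theorem}\label{thm:ns}
Consider $T_{LNB}$, or $T_{ANB}$ with any $l\in(0,1]$. On a nonempty open set of parameters $(c_1,c_2,c_3,k)$ with $\theta>1$, firm 3 survives from a nonempty open set of initial states. On a nonempty open set of parameters with $\theta<1$, it exits from a nonempty open set of initial states.
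\end{theorem}

\section{Concluding Remarks}\label{sec:con}

The Cournot equilibrium does not decide whether the gradient firm stays in the market. By \eqref{eq:mean}, fluctuations of the two rivals alone cannot raise their average supply above its equilibrium level, which favors a slowly adjusting entrant. A fast entrant can lose more output at low prices than it regains at high prices. Against two naive rivals, the values of $\theta$ that allow survival on an attractor are unbounded, and those that allow exit are exactly $\theta>20/29$.

Two problems remain open. For $T_{LNB}$, and for a fixed $l<1$, we have obtained survival from open sets of initial states only for $\theta$ near $1$, and we do not know whether it occurs for arbitrarily large $\theta$. We also do not know the exact exit thresholds of these models. For $T_{LNB}$, Theorems \ref{thm:floor} and \ref{thm:ns} place it in $[1/\sqrt2,1)$.

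\section*{Appendix}

We prove Proposition \ref{prop:signs}. Here $c_1+c_2=c_3=1$ and $E_1=(c_2,c_1,0)$. At the critical costs given below, each game reduces on $z=0$ to a recurrence
\[
\xi_{t+1}-a\xi_t+\xi_{t-1}=\mathcal N(\xi_{t-1},\xi_t),\qquad a=\lambda+\bar\lambda,
\]
where $\mathcal N$ has no constant or linear terms. Substitute
\[
\xi_{t-1}=w+\bar w+h_{20}w^2+h_{11}|w|^2+\bar h_{20}\bar w^2+\cdots,\qquad w\mapsto\lambda w+\kappa w|w|^2+\cdots,
\]
and let $\mathcal N_{ij}$ be the coefficient of $w^i\bar w^j$ in $\mathcal N$. Comparing coefficients gives $(2\lambda-a)\kappa=\mathcal N_{21}$ and
\[
h_{20}=-\frac{\bar\lambda^2\mathcal N_{20}}{(2-a)(1+a)},\qquad h_{11}=\frac{\mathcal N_{11}}{2-a},\qquad
a_{11}=2\operatorname{Re}(\bar\lambda\kappa)=2\operatorname{Re}\frac{\mathcal N_{21}}{\lambda^2-1}.
\]
Write $Q_t-1=\sum q_{ij}w^i\bar w^j$ on the plane, and put $\Lambda=2|q_{10}|^2-q_{11}$.

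If $z$ is held constant, the fixed point of firms 1 and 2 satisfies $Q^2=Q+z$, so $dQ/dz=1$ at $E_1$. This curve is tangent to the eigenvector of the eigenvalue $1$. Expanding $\log(1+k(p-1-zp^2))$ therefore gives
\[
a_{21}=k\Lambda-k^2|q_{10}|^2,\qquad a_{22}=-2k .
\]
The linear part at $E_1$ is independent of $k$, so $a_{12}$ is smooth in $k$, also at $k=0$. There $z$ is a parameter, and the value $a_{12}^0$ is the derivative of the planar determinant along the curve just described. Thus
\[
\Delta=k\big(-2a_{11}-a_{12}^0\Lambda\big)+O(k^2).
\]
It suffices to check that $a_{11}<0$, $q_{10}\neq0$, $\Lambda>0$ and $-2a_{11}>a_{12}^0\Lambda$.

\paragraph{The $T_{ANB}$ model, $0<l<1$.}
The recurrence is $x_{t+1}=(1-l)x_t+lf(x_{t-1})$ with $f=R_1\circ R_2$. Put $\beta=c_2-c_1$. At $x=c_2$,
\[
f'=-\frac{\beta^2}{1-\beta^2},\qquad f''=-\frac{\beta}{(1-\beta^2)^2},\qquad f'''=-\frac{3\beta^2}{(1-\beta^2)^3}.
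\]
So $\mu_1=-lf'-1$ has a simple zero at $\beta=(1+l)^{-1/2}$. With $\xi=x-c_2$, we have $a=1-l$ and
\[
\mathcal N=-\omega\xi_{t-1}^2-2\beta^2\omega^2\xi_{t-1}^3+\cdots,\qquad \omega=\frac{1}{2\beta(1-\beta^2)}>0 .
\]
Hence $\mathcal N_{20}=-\omega$, $\mathcal N_{11}=-2\omega$ and $\mathcal N_{21}=-2\omega(h_{20}+h_{11})-6\beta^2\omega^2$. The real parts of $1/(\lambda^2-1)$ and $\bar\lambda^2/(\lambda^2-1)$ are $-1/2$ and $(1-a^2)/2$. Therefore
\[
a_{11}=2\omega^2\Big(\frac{3}{1+l}-1-\frac2l\Big)=-\frac{2\omega^2(l^2+2)}{l(1+l)}<0 .
\]
From $Q_t=x_t+R_2(x_{t-1})$ we get $q_{10}=\lambda+R_2'(c_2)\neq0$ and $q_{11}=-\omega/(lc_2)-1/(4c_2^2)<0$, so $\Lambda>0$. Along the curve of fixed points, the determinant is
\[
l\Big(\frac{p}{2c_1}-1\Big)\Big(1-\frac{p}{2c_2}\Big).
\]
It is stationary at $p=c_1+c_2$, so $a_{12}^0=0$. All four conditions hold.

\paragraph{The $T_{LNB}$ model.}
Along the curve of fixed points, the determinant is
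\[
\Big(c_1Q-\frac12\Big)\Big(\frac1{2c_2Q}-1\Big).
\]
So $\mu_1=(1-2c_2)^2/(4c_2)-1$ has a simple zero at $c_2=1-\sqrt3/2$, where $a_{12}^0=1/(4c_2)-c_1=1$. Put $x=c_2(1+2\xi)$ and $b=\sqrt3-1$. Then $a=c_2$ and, up to order three,
\[
Q_t-1=2c_2\xi_t+b\xi_{t-1}-\tfrac12\xi_{t-1}^2+\tfrac12\xi_{t-1}^3,\qquad
4c_2\,\mathcal N=\tfrac b2\big(\xi_{t-1}^2-\xi_{t-1}^3\big)-c_1(Q_t-1)^2 .
\]
Using $4c_2(2-c_2)=1$ and $\lambda\approx0.0670+0.9978\,\mathrm i$, we find
\begin{align*}
q_{10}&=b+2c_2\lambda\approx0.7500+0.2673\,\mathrm i,\qquad |q_{10}|^2=(3-\sqrt3)/2,\\
h_{11}&=b-2c_1|q_{10}|^2=-b/2,\qquad q_{11}=h_{11}-1=-(1+\sqrt3)/2,\\
h_{20}&=\bar\lambda^2(c_1q_{10}^2-b/2)/(1+c_2)\approx-0.0108-0.3105\,\mathrm i,\\
q_{20}&=(b+2c_2\lambda^2)h_{20}-\tfrac12\approx-0.4939-0.1452\,\mathrm i,\\
4c_2\,\mathcal N_{21}&=b\big(h_{20}+h_{11}-\tfrac32\big)-2c_1\big(q_{10}q_{11}+\bar q_{10}q_{20}\big)\approx1.1095+0.3652\,\mathrm i .
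\end{align*}
Thus $-2.1<a_{11}<-1.9$ and $\Lambda=(7-\sqrt3)/2\in(0,2.7)$. All four conditions hold again. \qed

\end{document}
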